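# MATCHING THE OPTIMAL LINEAR PREDICTOR OF ANY STATIONARY FINITE HIDDEN MARKOV MODEL IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

Andersson and Rydén proved that a subspace algorithm consistently estimates the optimal linear $m$-step predictor of a finite-alphabet hidden Markov model (HMM), assuming ergodicity and two rank conditions. We prove a finite-sample bound on the mean squared prediction error that needs none of these conditions. For every stationary HMM with at most $n$ states and $\ell$ letters, a cascade of linear regressions on $T$ observations has error at most that of the optimal linear predictor plus $c\,mn^8\ell^2(\log T)^3/T$, where $c$ is an absolute constant. The number of arithmetic operations is polynomial jointly in $n$, $\ell$ and $T$, and the dependence of the bound on $T$ is optimal up to logarithms. The bound comes from a regret inequality, valid for every individual sequence, against all linear recursions of order $n$ with eigenvalues in the closed unit disc. If the hidden chain is ergodic, a batch version yields a linear state-space predictor, of order larger than $n$, that converges almost surely to the optimal one in empirical mean square.

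*Key words and phrases.* Hidden Markov model, linear prediction, Kalman filter, regret, rational approximation, consistency.

**1. Introduction.** A hidden Markov model (HMM) describes a sequence of letters whose distribution is driven by an unobserved finite Markov chain. Its likelihood is hard to maximize, so it is natural to ask how well the sequence can be predicted using linear algebra alone. Andersson and Rydén [2] answered this question asymptotically. They showed that a subspace algorithm recovers the innovation representation of the HMM up to a change of basis, and that the resulting $m$-step predictor converges to the optimal linear predictor $\phi^{\rm lin}$ (their Theorems 2 and 3). They assumed that the number of states is known, that the chain is ergodic, that the representation is observable and controllable, and that the emission noise is nondegenerate. They gave no rate. The present paper improves their prediction theorem.

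Later spectral methods [11, 12] have finite-sample guarantees, which depend on rank conditions and on the smallest singular values of certain moment matrices. The closest work without such conditions is that of Han, Jiang and Wu [8], following [16]. With $n$ states, $\ell$ letters and $T$ observations, they approach the optimal nonlinear one-step predictor with Kullback–Leibler risk $O((n^2+n\ell)\log T/T)$, in time $T^{O(n^2+n\ell)}$. Their algorithm with a fixed polynomial running time has risk $O(\log n\log\ell/\log T)$. Under cryptographic assumptions, they also show that no polynomial-time method has risk $o(\log n/(\log T\log\log T))$ when $n\ge(\log T)^{1+\epsilon}$. This leaves the question of whether the linear benchmark of [2] can be reached both at a fast rate and in polynomial time.

The obstacle is that the Kalman filter of an HMM can have real or complex eigenvalues on or near the unit circle. Methods based on long autoregressions [1, 7, 17] have logarithmic regret bounds that deteriorate as these eigenvalues approach the circle. Bauer [4] proves consistency of a subspace method for over-differenced linear processes. Spectral filtering [10, 15] avoids a stability margin when the eigenvalues are real, while its extension to complex eigenvalues [9] has regret of order $\sqrt T$ with system-dependent constants. Rashidinejad, Jiao and Russell [15] show that no small fixed family of filters approximates all Kalman filters with complex eigenvalues.

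Our main result, Theorem 2, gives a forecast $\widehat\phi$, computed from $y_1,\dots,y_T$ in a number of arithmetic operations polynomial in $n$, $\ell$ and $T$, such that

$$
\mathbb E|y_{T+m}-\widehat\phi|^2\le \mathbb E|y_{T+m}-\phi^{\rm lin}_T|^2+c\,\frac{mn^8\ell^2(\log T)^3}{T}\tag{1.1}
$$

for every stationary HMM with at most $n$ states. No mixing time, singular value or stability margin enters, and $n$ need not be known. The forecast is always a probability vector, a property that was conjectured for the estimator in [2]. For fixed $m$, and $n$ and $\ell$ polylogarithmic in $T$, the remainder is $1/T$ up to logarithms. This range includes cases covered by the hardness result above.

For a fixed linear predictor, the excess error equals the mean square distance to $\phi^{\rm lin}$. Thus (1.1) is a quantitative form of consistency that also allows the forecast to do better than $\phi^{\rm lin}$. Some such allowance is needed, since without ergodicity no estimator converges to $\phi^{\rm lin}$ for all models (Example 2). For ergodic chains, Theorem 3 does give almost sure convergence of a fitted linear predictor, in empirical mean square and without rank conditions. We do not claim convergence uniformly over histories, or recovery of the transition and emission matrices.

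Our algorithm differs from that of [2], and most of its components are known. We use the ridge forecaster of Vovk [18] and Azoury and Warmuth [3], exponential weights [6], interleaving for delayed feedback [19], orthonormal rational bases [14], and geometrically clustered poles in the manner of Newman [13]. Stacking learners so that each removes a fraction of the remaining error is the idea of online boosting [5]. The new ingredients are a bounded partition of unity by causal filters that separates the poles of any rational function, and the use of *filtered* forecasts from one stage as regressors in the next. Together they reduce a joint search for $n$ poles to repeated searches for one frequency.

Section 2 fixes the notation, and Section 3 relates the optimal linear predictor to linear recursions. Section 4 describes the algorithm. The partition of unity is constructed in Section 5, and the theorems are stated and proved in Section 6. Section 7 contains examples and Section 8 a discussion.

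**2. Notation.** The hidden chain $\{x_t^M\}$ has at most $n$ states, and the output $\{y_t\}$ has $\ell\ge2$ letters. States and letters are coded as coordinate vectors, and the pair of processes is stationary. Given the past up to time $t$, the variables $x^M_{t+1}$ and $y_{t+1}$ are independent with distributions $Ax_t^M$ and $Cx_t^M$, where $A$ and $C$ are column stochastic. Hence

$$
x^M_{t+1}=Ax_t^M+\xi_{t+1},\qquad y_{t+1}=Cx_t^M+\eta_{t+1},\tag{2.1}
$$

with bounded martingale differences $(\xi_t,\eta_t)$. Fix $m\ge1$. The optimal linear predictor $\phi_t^{\rm lin}$ is the coordinatewise $L^2$ projection of $y_{t+m}$ on the closed span of the coordinates of $y_s$, $s\le t$. This span contains the constants, since $\mathbf 1^\top y_t=1$. The following condition of [2] is used only in Theorem 3.

CONDITION A. *The hidden chain is irreducible and aperiodic.*

We assume throughout that $T\ge9$ and $T>\max(n,\ell)$. For other $T\ge2$, any probability vector satisfies (1.1). Sequences $v=(v_1,\dots,v_T)$ carry the norm $\|v\|^2=\sum_t|v_t|^2$ and the corresponding inner product, where $|\cdot|$ is the Euclidean norm. The delay operator is defined by $(Bv)_1=0$ and $(Bv)_t=v_{t-1}$ for $t>1$. We put $y=(y_1,\dots,y_T)$ and $y^+=(y_{1+m},\dots,y_{T+m})$. The loss of a sequence $p$ in $\mathbf R^\ell$ is

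$$
L(p)=\|y^+-p\|^2 .
$$

If every $p_t$ is a probability vector, then $L(p)\le2T$. The letter $c$ denotes absolute constants. Operation counts refer to real arithmetic, with an elementary function counted as one operation.

**3. State-space representations.** Given $y$, let $\mathcal L_n$ be the set of all sequences $p^*$ of the form

$$
s_t=Js_{t-1}+Ky_t,\qquad p_t^*=Hs_t,\qquad 1\le t\le T,\tag{3.1}
$$

where $J$ is a real square matrix of order at most $n$ and spectral radius at most one. The real matrices $K$ and $H$ and the initial state $s_0$ are arbitrary. We impose no norm bounds, and $J$ need not be diagonalizable.

PROPOSITION 1. *For every stationary HMM with at most $n$ states, $\inf_{p^*\in\mathcal L_n}L(p^*)\le L(\phi^{\rm lin})$ almost surely.*

PROOF. Let $\widetilde y_t=y_t+\beta g_t$, where $\beta>0$ and the $g_t$ are independent standard normal vectors, independent of the HMM. Let $\mathcal P_t$ be the projection on the closed span of the coordinates of $\widetilde y_s$, $s\le t$. Choose a fixed linear transform $s_t$ of $\mathcal P_tx_t^M$ whose coordinates are an orthonormal basis of the span of the coordinates of $\mathcal P_tx_t^M$. By (2.1), there are matrices $A'$, $C'$ and $H$ with

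$$
\mathcal P_ts_{t+1}=A's_t,\qquad \mathcal P_t\widetilde y_{t+1}=C's_t,\qquad \mathcal P_ty_{t+m}=Hs_t .
$$

The difference $s_{t+1}-A's_t$ is a linear function $K(\widetilde y_{t+1}-C's_t)$ of the innovation. Thus $s_t=Js_{t-1}+K\widetilde y_t$ with $J=A'-KC'$.

Suppose that $v^*J=\mu v^*$ with $v\ne0$ and $|\mu|>1$. Solving the recursion forward gives

$$
v^*s_0=-\sum_{j\ge1}\mu^{-j}v^*K\widetilde y_j
$$

in $L^2$. The left side is uncorrelated with $g_1$, so $v^*K=0$. Then $v^*s_0=0$, contradicting orthonormality. Hence $J$ has spectral radius at most one.

Taking conditional expectations given the whole process $\{y_t\}$ shows that the sequence $p_t^\beta=H\,\mathbb E[s_t\mid\{y_u\}]$ belongs to $\mathcal L_n$ almost surely. It is a linear predictor based on $y_s$, $s\le t$. By Jensen's inequality, its mean squared error is at most that of $\mathcal P_ty_{t+m}$, and hence at most that of any fixed finite causal filter applied to $\widetilde y$. As $\beta\to0$, this error therefore tends to that of $\phi_t^{\rm lin}$. By Pythagoras' theorem, $p_t^\beta\to\phi_t^{\rm lin}$ in $L^2$. A subsequence converges almost surely for all $t\le T$, which proves the assertion. $\square$

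Since the observations are integer vectors, every recursion with moderate loss can be rewritten with controlled coefficients.

PROPOSITION 2. *Let $p^*\in\mathcal L_n$ and $L(p^*)\le2T$. There are a real polynomial $q(x)=\prod_{i=1}^n(1-\mu_ix)$ with $|\mu_i|\le1$, and real matrices $G_j$ with entries bounded by $T^{n\ell+n+3/2}$, such that*

$$
q(B)p^*=\sum_{j=0}^nG_jB^jy.\tag{3.2}
$$

PROOF. Pad $J$ with zeros to order $n$, and put $q(x)=\det(I-xJ)$. By the Cayley–Hamilton theorem, for $t>n$ the vector $(q(B)p^*)_t$ is a fixed linear function of $y_t,\dots,y_{t-n+1}$. The discrepancy at times $t\le n$ is a linear combination of $B^j\iota$, $0\le j<n$, where $\iota=(1,0,\dots,0)=(1-B)\mathbf 1^\top y$. So (3.2) holds for some matrices $G_j$.

For each output coordinate, regard (3.2) as a solvable linear system for the corresponding rows of the $G_j$. Its matrix has entries in $\{0,1\}$, at most $n+1$ ones in each row, and rank $r\le\min(T,2n\ell)$. Its right-hand side is bounded by $2^{n+1}\sqrt T$, since $|p_t^*|\le1+\sqrt{2T}\le2\sqrt T$. Choose a solution supported on the columns of a nonsingular $r\times r$ submatrix. The determinant of that submatrix is a nonzero integer. Cramer's rule and Hadamard's inequality therefore bound the entries of the solution by

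$$
r(n+1)^{r/2}2^{n+1}\sqrt T\le T^{n\ell+n+3/2}.\qquad\square
$$

**4. The algorithm.** Put $\theta=1-1/T$. A *filter* is a complex rational function $f(z)=\sum_{j\ge0}f^{[j]}z^{-j}$ that has no pole in $|z|\ge1$ or at infinity. It acts on sequences by substituting $\theta^{-1}B$ for $z^{-1}$:

$$
(fv)_t=\sum_{j=0}^{t-1}f^{[j]}\theta^{-j}v_{t-j}.
$$

Products of filters act by composition. The sequence $\theta^{t-1}(fv)_t$ is an ordinary convolution with $\theta^{t-1}v_t$, and $e^{-1}\le\theta^{t-1}\le1$ for $t\le T$. Parseval's identity thus gives, for any finite family of filters $g_i$,

$$
\sum_i\|g_iv\|^2\le e^2\Big(\max_{|z|=1}\sum_i|g_i(z)|^2\Big)\|v\|^2.\tag{4.1}
$$

Set

$$
\Lambda=(8n)^4,\qquad M=\lceil1400\Lambda\log T\rceil,\qquad \lambda=T^{-8n\ell},\qquad R=\lceil21n\log(2T)\rceil .
$$

For each $T$th root of unity $\zeta$, consider the points

$$
a_h=(1-2^{-h})\zeta,\qquad 0\le h\le\lfloor\log_2T\rfloor .
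$$

They satisfy $|a_h|\le\theta$. Let $\mathcal V_\zeta$ be the space of filters whose denominator divides $\prod_h(z-a_h)^{n^2M}$. Its dimension is $D=O(n^6\log^2T)$. If $c_1,\dots,c_{D-1}$ lists these poles with multiplicity, then

$$
f_0=1,\qquad f_i(z)=\frac{\sqrt{1-|c_i|^2}}{z-c_i}\prod_{j<i}\frac{1-\bar c_jz}{z-c_j},\quad 1\le i<D,
$$

is a basis of $\mathcal V_\zeta$, orthonormal for the uniform probability on the unit circle [14].

Given a sequence $p$ in $\mathbf R^\ell$, let $X_t^\zeta(p)\in\mathbf R^N$, where $N=4\ell D$, collect the real and imaginary parts of $(f_iy)_t$ and $(f_ip)_t$ for $0\le i<D$. This vector depends only on $y$ and $p$ up to time $t$, and is computed by a chain of first-order recursions.

*The sequential algorithm.* Start from $p^{(0)}=y$. Let $I_t$ be the set of positive integers among $t-m,t-2m,\dots$. At stage $r=1,\dots,R$, write $X_t=X_t^\zeta(p^{(r-1)})$ and compute, for each $\zeta$,

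$$
\Gamma_t=\lambda I+\sum_{s\in I_t\cup\{t\}}X_sX_s^\top,\qquad
p_t^\zeta=\Pi\Big(\sum_{s\in I_t}y_{s+m}X_s^\top\Gamma_t^{-1}X_t\Big),\tag{4.2}
$$

where $\Pi$ is the Euclidean projection on the probability simplex. Then put

$$
p_t^{(r)}=\frac{\sum_\zeta\kappa_t^\zeta p_t^\zeta}{\sum_\zeta\kappa_t^\zeta},\qquad
\kappa_t^\zeta=\exp\Big(-\frac14\sum_{s\in I_t}|y_{s+m}-p_s^\zeta|^2\Big).\tag{4.3}
$$

The output is $\widehat p=p^{(R)}$. By induction on $r$, each $\widehat p_t$ is a probability vector depending only on $y_1,\dots,y_t$. With rank-one updates of $\Gamma_t^{-1}$, the whole computation takes

$$
O(RT^2N^2)=O(n^{13}\ell^2T^2\log^5T)
$$

operations.

*The batch algorithm.* Again start from $p^{(0)}=y$. At stage $r$, regress $y^+$ on $X^\zeta(p^{(r-1)})$ by ordinary least squares for each $\zeta$, and let $p^{(r)}$ be the fitted sequence with the smallest loss. Denote the result of stage $R$ by $\check p$.

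This version produces system matrices. Indeed, $(z-c_i)f_i$ lies in the span of $f_0,\dots,f_{i-1}$. Hence the selected regressors of all stages, stacked in one vector, obey a block triangular recursion (3.1) with $s_0=0$. Its eigenvalues are $0$, the numbers $c_i/\theta$ and their conjugates. Consequently

$$
\check p\in\mathcal L_{n'},\qquad n'=RN=O(n^7\ell\log^3T).\tag{4.4}
$$

**5. Structural properties.** A space $\mathcal V_\zeta$ is designed for poles in a cone with vertex $\zeta$, whereas a recursion (3.1) may have poles near $n$ different boundary points. Partial fractions would separate these poles, but the resulting terms can be far larger than their sum. We construct a decomposition without this defect, at the price of additional poles inside the cones.

We will use the identity

$$
|z-\rho w|^2-\rho|z-w|^2=(1-\rho)(|z|^2-\rho|w|^2),\qquad 0<\rho<1.\tag{5.1}
$$

LEMMA 1. *Let $Z$ be a multiset of at most $n$ points of the closed unit disc, not all equal. There is a partition of $Z$ into nonempty parts $Z_1$ and $Z_2$ with no point in common, and there are polynomials $E_i$ of degree $|Z_i|$, with the following properties. Put*

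$$
P_i=\prod_{w\in Z_i}(z-w),\qquad U=P_2E_1+P_1E_2,\qquad \chi_1=\frac{P_2E_1}{U},\qquad\chi_2=\frac{P_1E_2}{U}.
$$

*Then $U$ has degree $|Z|$, and each zero $\omega$ of $U$ satisfies $|\omega|<1$ and*

$$
|\omega-w|\le\Lambda(1-|\omega|)\qquad\text{for all }w\in Z.\tag{5.2}
$$

*Moreover, $|\chi_1|^2+|\chi_2|^2\le1+1/n$ on the unit circle.*

PROOF. Let $d\le2$ be the diameter of $Z$, and put $g=d/n$. The graph joining points at distance less than $g$ is disconnected. Take one component as $Z_1$ and the rest as $Z_2$. Every complex number is then at distance at least $g/2$ from one of the two parts. Define

$$
\eta=\frac1{16n},\qquad\delta=\frac{g\eta^2}{4n}=\frac{4d}{\Lambda},\qquad\rho=1-\delta,
$$

$$
\widetilde P_i=\prod_{w\in Z_i}(z-\rho w),\qquad E_i=\widetilde P_i-(1-\eta)P_i .
$$

The leading coefficients of $E_i$ and $U$ are $\eta$ and $2\eta$, so the degrees are as stated. We need two estimates.

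First let $|z|\ge\sqrt\rho$, and put $F_i=P_i/\widetilde P_i$. Since $n\delta\le\eta^2/2$, identity (5.1) gives $|F_i|\le\rho^{-n/2}\le1+\eta/2$. Thus $x=(1-\eta)F_i$ has modulus at most $1-\eta/2$. It follows that $E_i\ne0$ and

$$
\frac{\eta P_i}{E_i}=\frac{\eta}{1-\eta}\cdot\frac{x}{1-x}.
$$

Since $\operatorname{Re}\{x/(1-x)\}\ge-1/2$ for $|x|<1$, we obtain

$$
\Big|\frac{\eta P_i}{E_i}\Big|\le3,\qquad\operatorname{Re}\frac{\eta P_i}{E_i}\ge-\eta.\tag{5.3}
$$

Next let $z$ be any point at distance at least $g/2$ from $Z_i$. The ratio $\widetilde P_i/P_i=\prod_{w\in Z_i}\{1+\delta w/(z-w)\}$ differs from $1$ by at most $(1+2\delta/g)^n-1\le4n\delta/g=\eta^2$. Therefore

$$
\Big|\frac{E_i}{\eta P_i}-1\Big|\le\eta.\tag{5.4}
$$

Suppose that $|z|\ge\sqrt\rho$. By symmetry, we may assume that $z$ is at distance at least $g/2$ from $Z_2$. By (5.3) for $i=1$ and (5.4) for $i=2$, the ratio $\tau=P_1E_2/(P_2E_1)$ satisfies $\operatorname{Re}\tau\ge-4\eta$. Hence $U=P_2E_1(1+\tau)\ne0$, and

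$$
|\chi_1|^2+|\chi_2|^2=\frac{1+|\tau|^2}{1+|\tau|^2+2\operatorname{Re}\tau}\le\frac1{1-8\eta}\le1+\frac1n .
$$

If $z$ is at distance at least $g/2$ from all of $Z$, then (5.4) for both indices again shows that $U\ne0$.

A zero $\omega$ of $U$ therefore satisfies $1-|\omega|>1-\sqrt\rho\ge\delta/2$ and lies within $g/2$ of $Z$. For $w\in Z$ we get $|\omega-w|\le2d=\Lambda\delta/2$, which proves (5.2). $\square$

PROPOSITION 3. *Let $Q$ be a monic polynomial of degree $n$ with all zeros in $|z|\le\theta$. There are $\nu\le n$ filters $g_i$ and $T$th roots of unity $\zeta_i$ such that*

$$
g_i\in\mathcal V_{\zeta_i},\qquad z^jg_i/Q\in\mathcal V_{\zeta_i}\quad(0\le j\le n),\tag{5.5}
$$

*and, on the unit circle,*

$$
\Big|\sum_{i=1}^\nu g_i-1\Big|\le2T^{-3},\qquad\sum_{i=1}^\nu|g_i|^2\le2.8.\tag{5.6}
$$

PROOF. We first construct an exact partition of unity, and then move its poles to the points $a_h$.

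Apply Lemma 1 to the zeros of $Q$, then to each of the two parts, and so on, until every part consists of copies of a single point. This gives a binary tree of depth at most $n-1$, with one leaf for each distinct zero $w$. Attach $\chi_i$ to the edge leading to $Z_i$, and let $\psi_w$ be the product of the filters on the branch leading to $w$. An empty product equals $1$. Since $\chi_1+\chi_2=1$ at each node,

$$
\sum_w\psi_w=1,\qquad\sum_w|\psi_w|^2\le(1+1/n)^{n}\le e\quad\text{on }|z|=1.\tag{5.7}
$$

The numerator of each edge filter contains the polynomial $P_i$ of the sibling. If $w$ has multiplicity $\mu$, these polynomials multiply along the branch to $Q/(z-w)^\mu$. We can thus write

$$
\psi_w=QE_w/V_w,\tag{5.8}
$$

where $E_w$ is a polynomial and $V_w$ is $(z-w)^\mu$ times the product of the polynomials $U$ on the branch. The degree of $V_w$ is at most $n^2$. Each of its zeros $\omega$ lies in the open unit disc and satisfies $|\omega-w|\le\Lambda(1-|\omega|)$.

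Fix $w$. Since $1-|w|\ge1/T$, there is a $T$th root of unity $\zeta$ with

$$
|w-\zeta|\le1-|w|+\pi/T\le5(1-|w|).
$$

Let $b(z)=\prod_h(z-a_h)/(1-\bar a_hz)$ be the Blaschke product formed from the points $a_h$ belonging to $\zeta$.

CLAIM 1. *Every zero $\omega$ of $V_w$ satisfies $|b(\omega)|^M\le T^{-6}$.*

Put $s=1-|\omega|$. Then $1/T\le1-|w|\le(\Lambda+1)s$, and so $|\omega-\zeta|\le7\Lambda s$. The number $\sigma=\min(1,7\Lambda s)$ lies in $[1/T,1]$, and $|\omega-\zeta|\le2\sigma$. Choose $h\le\lfloor\log_2T\rfloor$ with $\sigma\le2^{-h}<2\sigma$. Then $|1-\bar a_h\omega|\le|\zeta-\omega|+2^{-h}\le4\sigma$, whence

$$
1-\Big|\frac{\omega-a_h}{1-\bar a_h\omega}\Big|^2=\frac{(1-|a_h|^2)(1-|\omega|^2)}{|1-\bar a_h\omega|^2}\ge\frac{s}{16\sigma}\ge\frac1{112\Lambda}.
$$

The other factors of $b(\omega)$ have modulus at most one. Thus $|b(\omega)|^M\le\exp\{-M/(224\Lambda)\}\le T^{-6}$, as claimed.

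Now define

$$
\varphi_w(z)=\prod_{\omega}\Big(1-\frac{b(\omega)^M}{b(z)^M}\Big),\qquad g_w=\varphi_w\psi_w,
$$

where the product runs over the zeros of $V_w$ with multiplicity. Both functions are filters. If $b(\omega)\ne0$, the factor belonging to $\omega$ vanishes at $\omega$. If $b(\omega)=0$, that factor equals one and $\omega$ is one of the $a_h$. In either case, the factor divided by $z-\omega$ has a denominator dividing $\prod_h(z-a_h)^M$. So the denominator of $\varphi_w/V_w$ divides $\prod_h(z-a_h)^{n^2M}$. Since $z^j/Q$ is a filter for $j\le n$, (5.8) yields (5.5).

On the unit circle $|b|=1$, so Claim 1 gives $|\varphi_w-1|\le(1+T^{-6})^{n^2}-1\le2T^{-4}$. By (5.7),

$$
\Big|\sum_wg_w-1\Big|\le2T^{-4}\sqrt{en}\le2T^{-3},\qquad\sum_w|g_w|^2\le e(1+2T^{-4})^2\le2.8.\qquad\square
$$

**6. Error bounds and consistency.** In Sections 6.1 and 6.2, the letters $y_1,\dots,y_{T+m}$ are arbitrary. The HMM returns in Section 6.3.

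6.1. *Progress in one stage.* If a sequence is worse than some recursion of order $n$, then regression at a single frequency recovers a fraction of order $1/n$ of the difference. We write $\|\cdot\|_F$ for the Frobenius norm.

PROPOSITION 4. *Let $p$ be any sequence in $\mathbf R^\ell$ with $L(p)\le2T$, let $p^*\in\mathcal L_n$, and put $\Delta=L(p)-L(p^*)$. There are a $T$th root of unity $\zeta$ and an $\ell\times N$ matrix $W$ such that $\lambda\|W\|_F^2\le1$ and*

$$
L(WX^\zeta(p))\le L(p)-\frac{(\Delta-1)_+}{21n}.
$$

PROOF. If $\Delta\le1$, let $W$ select $p=f_0p$. Suppose that $\Delta>1$, so that Proposition 2 applies to $p^*$. With $Q(z)=\prod_i(z-\theta\mu_i)$, equation (3.2) becomes

$$
p^*=\sum_{j=0}^n\theta^j\frac{z^{n-j}}{Q}\,G_jy.\tag{6.1}
$$

Take $g_i$ and $\zeta_i$ from Proposition 3, and put $u=p^*-p$ and $v_i=\operatorname{Re}(g_iu)$. By (4.1) and (5.6),

$$
\sum_i\|v_i\|^2\le21\|u\|^2,\qquad\Big\|\sum_iv_i-u\Big\|\le2eT^{-3}\|u\|.
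$$

We also have $\|y^+-p\|\le\sqrt{2T}$, $\|u\|\le2\sqrt{2T}$ and $\Delta=2\langle y^+-p,u\rangle-\|u\|^2$. Hence

$$
\begin{aligned}
\sum_i\{L(p)-L(p+v_i/21)\}&=\frac2{21}\Big\langle y^+-p,\sum_iv_i\Big\rangle-\frac1{21^2}\sum_i\|v_i\|^2\\
&\ge\frac{\Delta-16eT^{-2}}{21}\ge\frac{\Delta-1}{21}.
\end{aligned}
$$

One of the at most $n$ terms on the left is therefore at least $(\Delta-1)/(21n)$. For this index $i$, (6.1) gives

$$
p+\frac{v_i}{21}=\operatorname{Re}\Big\{\Big(1-\frac{g_i}{21}\Big)p+\frac1{21}\sum_{j=0}^n\theta^j\frac{z^{n-j}g_i}{Q}\,G_jy\Big\}.
$$

By (5.5), all filters on the right belong to $\mathcal V_{\zeta_i}$. The sequence thus has the form $WX^{\zeta_i}(p)$.

It remains to bound $W$. On the unit circle, $|Q|\ge T^{-n}$. By Proposition 2, each of the $\ell^2$ scalar filters taking a coordinate of $y$ to an output coordinate is bounded there by $T^{n\ell+2n+5/2}/10$. The filter acting on $p$ is bounded by $2$. Since the basis is orthonormal,

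$$
\|W\|_F^2\le\ell^2T^{2n\ell+4n+5}/100+4\ell\le T^{8n\ell}.\qquad\square
$$

Proposition 4 does not require $p$ to be a time-invariant filter of $y$. This is why it can be applied to the output of a learning algorithm. The next lemma combines the standard bounds of [3, 6, 18, 19]. We include the proof to cover vector outputs.

LEMMA 2. *In the sequential algorithm, for all $r$, $\zeta$ and $W$,*

$$
L(p^{(r)})\le L(WX^\zeta(p^{(r-1)}))+m\{\lambda\|W\|_F^2+10Nn\ell\log T+4\log T\}.
$$

PROOF. The updates (4.2) and (4.3) treat the residue classes modulo $m$ separately. It suffices to prove the bound on one class without the factor $m$. Number its regressors and targets as $(X_j,Y_j)$, and number the matrices $\Gamma_j$ accordingly, with $\Gamma_0=\lambda I$. Put $S_j=\sum_{i\le j}Y_iX_i^\top$ and $\widehat Y_j=S_{j-1}\Gamma_j^{-1}X_j$. Then

$$
V_j:=\min_W\Big\{\lambda\|W\|_F^2+\sum_{i\le j}|Y_i-WX_i|^2\Big\}=\sum_{i\le j}|Y_i|^2-\operatorname{tr}(S_j\Gamma_j^{-1}S_j^\top).
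$$

We have $|Y_j|=1$, and the Sherman–Morrison formula gives $\Gamma_{j-1}^{-1}-\Gamma_j^{-1}\succeq\Gamma_j^{-1}X_jX_j^\top\Gamma_j^{-1}$. Therefore

$$
V_j-V_{j-1}\ge|Y_j-\widehat Y_j|^2-X_j^\top\Gamma_j^{-1}X_j\ge|Y_j-\widehat Y_j|^2-\log\frac{\det\Gamma_j}{\det\Gamma_{j-1}}.
$$

By the Cauchy–Schwarz inequality, $|(f_iv)_t|\le e\|v\|$, so $|X_j|^2\le2e^2DT$. The logarithms thus sum to at most $N\log(1+2T^2/\lambda)\le10Nn\ell\log T$. Projecting $\widehat Y_j$ on the simplex does not increase its loss.

Finally, $p\mapsto\exp(-|Y_j-p|^2/4)$ is concave on the simplex, because $|Y_j-p|^2\le2$ there. At each step, the total weight in (4.3) is therefore multiplied by at most $\exp(-l/4)$, where $l$ is the loss of the combined forecast. The total weight starts at $T$ and is never smaller than the weight of $\zeta$. Combining the forecasts hence costs at most $4\log T$. $\square$

6.2. *Bounds for individual sequences.*

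THEOREM 1. *For every sequence of letters $y_1,\dots,y_{T+m}$, the sequential forecasts $\widehat p$ and the batch fit $\check p$ satisfy*

$$
L(\widehat p)\le\inf_{p^*\in\mathcal L_n}L(p^*)+c\,mn^8\ell^2\log^3T,\qquad L(\check p)\le\inf_{p^*\in\mathcal L_n}L(p^*)+2.
$$

PROOF. Fix $p^*$, and let $\delta_r=(L(p^{(r)})-L(p^*)-1)_+$, so that $\delta_0\le2T$. For the sequential algorithm, Proposition 4 and Lemma 2 give

$$
\delta_r\le\Big(1-\frac1{21n}\Big)\delta_{r-1}+\beta,\qquad\beta=m(1+10Nn\ell\log T+4\log T).
$$

By the choice of $R$, we get $\delta_R\le1+21n\beta$. Since $N=O(n^6\ell\log^2T)$, the first bound follows.

In the batch algorithm, the loss is nonincreasing in $r$, because $p^{(r-1)}$ is among the regressors. It therefore stays at most $2T$, and Proposition 4 gives the same recursion with $\beta=0$. $\square$

The sequential bound can be attained without knowing $n$. Run the algorithm for all orders $1,2,4,\dots$ below $T$, and combine the outputs as in (4.3). This adds at most $4m\log T$ to the loss, and the cost is polynomial in $\ell$ and $T$. If $n\le T/2$, one of the orders lies in $[n,2n)$. Otherwise the bound is trivial.

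6.3. *Prediction of hidden Markov models.* Write $\widehat p_t=\Phi_t(y_1,\dots,y_t)$. To obtain a single forecast at time $T$, we average over starting points as in [8]:

$$
\widehat\phi=\frac1T\sum_{t=1}^T\Phi_t(y_{T-t+1},\dots,y_T).
$$

This is a probability vector, and computing it takes $T$ runs of the sequential algorithm.

THEOREM 2. *There is an absolute constant $c$ such that, for every stationary HMM with at most $n$ states and $\ell$ letters and every $m\ge1$,*

$$
\sum_{t=1}^T|y_{t+m}-\widehat p_t|^2\le\sum_{t=1}^T|y_{t+m}-\phi_t^{\rm lin}|^2+c\,mn^8\ell^2\log^3T\quad\text{a.s.}\tag{6.2}
$$

*The forecast $\widehat\phi$ is computed in $O(n^{13}\ell^2T^3\log^5T)$ arithmetic operations and satisfies*

$$
\mathbb E|y_{T+m}-\widehat\phi|^2\le\mathbb E|y_{T+m}-\phi_T^{\rm lin}|^2+c\,\frac{mn^8\ell^2\log^3T}{T}.\tag{6.3}
$$

PROOF. Theorem 1 and Proposition 1 give (6.2). By convexity and stationarity,

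$$
\mathbb E|y_{T+m}-\widehat\phi|^2\le\frac1T\sum_{t=1}^T\mathbb E|y_{t+m}-\Phi_t(y_1,\dots,y_t)|^2=\frac1T\,\mathbb EL(\widehat p).
$$

Taking expectations in (6.2) proves (6.3). The operation count follows from Section 4. $\square$

Let $\phi_T^{\rm opt}=\mathbb E[y_{T+m}\mid y_s,\ s\le T]$ be the true predictive distribution. An equivalent form of (6.3) is that $\mathbb E|\widehat\phi-\phi_T^{\rm opt}|^2$ exceeds $\mathbb E|\phi_T^{\rm lin}-\phi_T^{\rm opt}|^2$ by at most the same remainder.

For an ergodic chain, the linear predictor computed from the fitted system matrices converges to $\phi^{\rm lin}$ itself.

THEOREM 3. *Fix $m$, $n$ and a stationary HMM with at most $n$ states that satisfies Condition A. Then the batch fit satisfies*

$$
\frac1T\sum_{t=1}^T|\check p_t-\phi_t^{\rm lin}|^2\to0\quad\text{a.s. as }T\to\infty.
$$

PROOF. Put $\varepsilon_t=y_{t+m}-\phi_t^{\rm lin}$. Theorem 1 and Proposition 1 imply

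$$
\|\check p-\phi^{\rm lin}\|^2\le2+2\langle\varepsilon,\check p-\phi^{\rm lin}\rangle .
$$

By the ergodic theorem, $\langle\varepsilon,\phi^{\rm lin}\rangle=o(T)$. It remains to show that $\langle\varepsilon,\check p\rangle=o(T)$. Note that $\|\check p\|\le3\sqrt T$, since $L(\check p)\le2T$. Let $k=\lfloor T^{1/8}\rfloor$.

CLAIM 2. *Almost surely, uniformly over all scalar processes $u_t=\sum_{|j|\le2k}\alpha_j^\top y_{t+j}$,*

$$
\frac1T\sum_{t=k+1}^{T-k}u_t^2=(1+o(1))\,\mathbb Eu_0^2 .
$$

Let $w_t$ be a fixed linear transform of $(\xi_t,\eta_t)$ whose coordinates are orthonormal and have the same span, and let $\pi$ be the stationary distribution. By (2.1), $u_t$ is a linear combination of $O(k)$ bounded orthonormal variables: the coordinates of $\operatorname{diag}(\pi)^{-1/2}x^M_{t-2k-1}$ and of $w_{t+j}$, $|j|\le2k$.

A product of two of these variables with different time indices is a bounded martingale difference in $t$. A product with equal time indices is a function of the finite irreducible chain $(x^M_{t-1},x_t^M,y_t)$, suitably shifted. By the Poisson equation, its centred partial sums form a martingale with bounded increments, up to a bounded remainder. Azuma's inequality and the Borel–Cantelli lemma show that all entries of the sample Gram matrix are within $O(\sqrt{\log T/T})$ of those of the identity. The error in operator norm is then $O(k\sqrt{\log T/T})=o(1)$, which proves the claim. By polarization, the claim also controls sample cross moments.

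By (4.4), Proposition 2 applies to $\check p$ with order $n'=O(\log^3T)$. It gives $q(B)\check p=G(B)y$, where $G(x)=\sum_jG_jx^j$, with coefficients of size $\exp\{O(\log^4T)\}$. Put

$$
\rho=1-k^{-1/2},\qquad F(x)=\frac{q(x)}{q(\rho x)}=1+\sum_{j\ge1}F_jx^j .
$$

By (5.1), $|F|\le\rho^{-n'/2}=1+o(1)$ on the unit circle. Hence $\sum_{j\ge1}F_j^2=o(1)$, and $\|F(B)\check p\|\le4\sqrt T$ for large $T$. Moreover, $F(B)\check p=q(\rho B)^{-1}G(B)y$. The $j$th coefficient of $1/q(\rho x)$ is at most $(j+1)^{n'}\rho^j$ in modulus. Truncating $F(x)$ and $G(x)/q(\rho x)$ at degree $k$ therefore causes errors smaller than any power of $1/T$, which we may ignore.

Fix $\gamma>0$. Let $\varepsilon'_t$ be the error of the best linear predictor of $y_{t+m}$ from a fixed finite past, long enough that $\mathbb E|\varepsilon_t'-\varepsilon_t|^2\le\gamma^2$. Write

$$
\langle\varepsilon,\check p\rangle=\langle\varepsilon-\varepsilon',\check p\rangle+\langle\varepsilon',F(B)\check p\rangle+\langle(I-F(B))^\top\varepsilon',\check p\rangle.\tag{6.4}
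$$

By the ergodic theorem, the first term is at most $(3\gamma+o(1))T$ in modulus.

In the second term, the times outside $(k,T-k]$ contribute $O(\sqrt{kT})$. At the remaining times, $(F(B)\check p)_t$ is a linear function $u_t$ of $y_t,\dots,y_{t-k}$. Claim 2 is uniform in the coefficients of this function, so we may hold them fixed when taking expectations. It gives $\mathbb E|u_0|^2\le16+o(1)$. Since $\varepsilon_0$ is orthogonal to $u_0$, we get $|\mathbb E[u_0^\top\varepsilon_0']|\le4\gamma+o(1)$. Another application of Claim 2 bounds the second term by $(4\gamma+o(1))T$.

In the third term, the first argument equals $-\sum_{j=1}^kF_j\varepsilon'_{t+j}$ for $k<t\le T-k$. By Condition A, $\varepsilon'$ has summable autocovariances, and its mean is zero. The second moment of this sum is thus $O(\sum_{j\ge1}F_j^2)=o(1)$. By Claim 2, these times contribute $o(T)$ to the squared norm of the first argument, and the other $2k$ times contribute $O(k^2)$. So the third term is $o(T)$.

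It follows that $\limsup T^{-1}|\langle\varepsilon,\check p\rangle|\le7\gamma$ almost surely. Letting $\gamma\to0$ along a sequence completes the proof. $\square$

**7. Examples.** We take $m=1$ throughout this section.

EXAMPLE 1 (The rate). Let $n=1$ and $\ell=2$, so that the letters are independent tosses of a coin with bias $\vartheta$. The excess error of any forecast $\widehat\phi$ is $\mathbb E|\widehat\phi-(\vartheta,1-\vartheta)^\top|^2$. Under the uniform prior, its Bayes risk is $1/\{3(T+2)\}$. The dependence on $T$ in (6.3) is therefore optimal up to the logarithmic factor.

EXAMPLE 2 (Convergence to $\phi^{\rm lin}$ can fail without ergodicity). Code two letters as $\sigma_t=\pm1$. Model I is a fair coin. Model II has three hidden states. With probability $1/2$ its whole output is a fair coin, and otherwise it is a stationary Markov chain that changes sign with probability $1/4$.

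In Model I, the optimal linear predictor of $\sigma_{T+1}$ is zero. In Model II, the spectral density is bounded away from zero and infinity, and the lag-one covariance is nonzero. The optimal linear predictor is thus $\phi=\sum_{j\ge0}\alpha_j\sigma_{T-j}$ with $0<\sum_j\alpha_j^2<\infty$. For any estimator $\widehat\phi$,

$$
\mathbb E_{\rm I}\widehat\phi^2+2\,\mathbb E_{\rm II}(\widehat\phi-\phi)^2\ge\mathbb E_{\rm I}\{\widehat\phi^2+(\widehat\phi-\phi)^2\}\ge\frac12\sum_j\alpha_j^2 .
$$

No estimator converges in mean square to the optimal linear predictor in both models. Theorem 2 applies to both.

EXAMPLE 3 (A filter that does not forget). Let $\sigma_t$ be independent fair signs, and let $y_t$ code the ternary symbol $u_t=(\sigma_t-\sigma_{t-1})/2$. This HMM has four states and satisfies Condition A. Its emissions are noiseless, so it is outside the scope of [2].

The variables $u_t^2$ are independent of each other and uncorrelated with the process $u$. The optimal linear predictor of $u_{t+1}$ is $-\sigma_t/2$, and the recursion $\sigma_t=\sigma_{t-1}+2u_t$ has eigenvalue one. The projection of $\sigma_t$ on the last $k$ observations is

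$$
\sigma_t-\frac1{k+1}\sum_{j=0}^k\sigma_{t-j}.
$$

Consequently, every fixed linear predictor of $y_{t+1}$ from the last $k$ observations has excess error at least $1/\{8(k+1)\}$. Adding the usual estimation bound of order $k/T$ for a regression on $k$ lags gives a guarantee no better than $T^{-1/2}$. Theorem 2 gives $O(\log^3T/T)$. It gives the same rate for $u_t=(\sigma_t+\sigma_{t-2})/2$, where the recursion has the nonreal eigenvalues $\pm i$.

**8. Discussion.** The performance of the optimal linear predictor can be attained for every stationary finite HMM, at a nearly parametric rate and in polynomial time. In Theorem 2, the hidden Markov structure is used only to bound the order of a linear recursion. The rest of the argument is deterministic.

The constants and the powers of $n$ and $\ell$ are large, and we do not claim that they are sharp or that the algorithm is practical with the stated tuning. Most of the power of $n$ comes from the aperture $\Lambda$ in Lemma 1 and from the number of auxiliary poles in Proposition 3. We have counted arithmetic operations and have not analyzed rounding errors.

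Two further questions remain open here. The first is whether a guarantee like the second bound of Theorem 1 is possible in polynomial time with a fitted system of order $n$, in place of the larger order (4.4). The second is the positive realization problem raised in [2], since our fitted matrices are not stochastic.

## REFERENCES

[1] Anava, O., Hazan, E., Mannor, S. and Shamir, O. (2013). Online learning for time series prediction. In *Proc. Conference on Learning Theory*.

[2] Andersson, S. and Rydén, T. (2009). Subspace estimation and prediction methods for hidden Markov models. *Ann. Statist.* **37** 4131–4152.

[3] Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* **43** 211–246.

[4] Bauer, D. (2025). Using subspace algorithms for the estimation of linear state space models for over-differenced processes. arXiv:2502.09987.

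[5] Beygelzimer, A., Hazan, E., Kale, S. and Luo, H. (2015). Online gradient boosting. In *Advances in Neural Information Processing Systems* **28**.

[6] Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games.* Cambridge Univ. Press.

[7] Ghai, U., Lee, H., Singh, K., Zhang, C. and Zhang, Y. (2020). No-regret prediction in marginally stable systems. In *Proc. Conference on Learning Theory*.

[8] Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

[9] Hazan, E., Lee, H., Singh, K., Zhang, C. and Zhang, Y. (2018). Spectral filtering for general linear dynamical systems. In *Advances in Neural Information Processing Systems* **31**.

[10] Hazan, E., Singh, K. and Zhang, C. (2017). Learning linear dynamical systems via spectral filtering. In *Advances in Neural Information Processing Systems* **30**.

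[11] Hsu, D., Kakade, S. M. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.* **78** 1460–1480.

[12] Huang, Q., Ge, R., Kakade, S. and Dahleh, M. (2014). Minimal realization problems for hidden Markov models. arXiv:1411.3698.

[13] Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* **11** 11–14.

[14] Ninness, B. and Gustafsson, F. (1997). A unifying construction of orthonormal bases for system identification. *IEEE Trans. Automat. Control* **42** 515–521.

[15] Rashidinejad, P., Jiao, J. and Russell, S. (2020). SLIP: Learning to predict in unknown dynamical systems with long-term memory. In *Advances in Neural Information Processing Systems* **33**.

[16] Sharan, V., Kakade, S., Liang, P. and Valiant, G. (2018). Prediction with a short memory. In *Proc. ACM Symposium on Theory of Computing*.

[17] Tsiamis, A. and Pappas, G. J. (2023). Online learning of the Kalman filter with logarithmic regret. *IEEE Trans. Automat. Control* **68**.

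[18] Vovk, V. (2001). Competitive on-line statistics. *Internat. Statist. Rev.* **69** 213–248.

[19] Weinberger, M. J. and Ordentlich, E. (2002). On delayed prediction of individual sequences. *IEEE Trans. Inform. Theory* **48** 1959–1976.
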